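# Statistical Mechanics of Dominating Sets on Core-Free Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized leaf-removal (GLR) finds a minimum dominating set (MDS) of any network that has no core, and the spin glass phase of the problem is usually attributed to the core. We ask whether the absence of a core makes the replica-symmetric (RS) mean field theory correct. In general it does not. We construct a core-free random network ensemble of bounded degree on which every RS solution gives wrong occupation probabilities at all low temperatures. On pure scale-free networks, however, we prove that the RS theory is exact at every temperature and for every decay exponent $\lambda>2$, and that it gives the exponential growth rate of the number of MDSs. We also show that whenever the degree distribution $P(d)$ makes $dP(d)$ nonincreasing, there is no core and the vertex cover model has no phase transition.

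**Keywords:** dominating set · leaf removal · core percolation · scale-free network · replica symmetry · belief propagation

## 1 Introduction

A set of occupied nodes dominates a network if every empty node has an occupied neighbor. Such a set describes, for example, a placement of sensors that observes a whole power grid. Finding a minimum dominating set (MDS) is NP-hard, but Zhao, Habibulla and Zhou [1] showed that a generalized leaf-removal (GLR) process finds one whenever it leaves no core of unobserved nodes. They found no core in pure scale-free networks. They also developed a replica-symmetric (RS) mean field theory, and saw its belief-propagation (BP) equation fail to converge at low temperature on networks that do have a core.

This suggests a question. *Is the RS theory correct on every random network ensemble without a core, and in particular on pure scale-free networks?* GLR does not settle this, since it produces a single MDS, while the RS theory describes the whole Gibbs measure.

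The closest earlier work concerns vertex covers. On Erdős–Rényi networks the leaf-removal core appears at the mean degree where the RS solution breaks down [2,3]. On other ensembles a core can appear before the problem becomes hard [4], and stronger reduction rules can shrink the GLR core [5]. These results concern networks that have a core but are still easy, which is the opposite of our question. Vázquez and Weigt [6] found by the cavity method that minimum vertex covers of uncorrelated power-law networks are replica symmetric. Liu et al. [7] found that conventional leaf-removal leaves no core for pure power laws, nor for exponentially truncated ones with exponent above $1$.

Both [6] and [7] deal with zero temperature. At positive temperature, the rigorous uniqueness criterion of [8] bounds the fugacity in terms of the growth rate of the network, which is infinite for $\lambda\le3$. Uniqueness at all fugacities was proved in [9] for Poisson trees of mean degree at most $1.179$.

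In this work we answer both parts of the question. In Sec. 2 we prove that there is no GLR core if $dP(d)$ is nonincreasing. In Sec. 3 we prove that the RS theory of dominating sets, including its ground-state entropy, is exact if $P(d)\le P(1)/d^2$. In Sec. 4 we show that the condition of Sec. 2 excludes a phase transition of the vertex cover model at every temperature, and that it is sharp for truncated power laws. In Sec. 5 we construct a core-free ensemble on which the RS theory of dominating sets is wrong.

## 2 Generalized Leaf-Removal and Core-Free Networks

Let $W$ be a simple network with $N$ nodes. We write $\partial i$ for the set of neighbors of node $i$ in $W$, and $B(i)=\partial i\cup\{i\}$. For a degree distribution $P$ with mean $0<c<\infty$, put

$$Q(d)=\frac{dP(d)}c,\qquad q_k=Q(k+1),\qquad g(y)=\sum_{k\ge0}q_ky^k. \tag{1}$$

The *cavity tree* is the Galton–Watson tree with offspring law $(q_k)$. Its childless nodes are called leaves.

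A *random network with degree distribution $P$* means a sequence of networks that converges locally in probability to the following tree: the root has degree law $P$, and independent cavity trees hang from it. Uniformly random simple networks with prescribed degrees have this property when the empirical degree law and its mean converge [10]. We call the ensemble *core-free* if GLR leaves $o(N)$ unobserved nodes in expectation.

### 2.1 The GLR Process and Its Labels

A node is *observed* if it or one of its neighbors is occupied. GLR applies the following operations to the current network until none applies.

0. Occupy and delete an isolated unobserved node.
1. Occupy and delete the only neighbor of an unobserved leaf.
2. Delete the link from an observed node to its only unobserved neighbor.
3. Delete an observed node that has no unobserved neighbor.

The nodes occupied in this way are contained in a MDS [1].

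We first justify the part of the percolation theory of [1] that we need. We label the directed links of $W$, in the spirit of the tree algorithm of [11]. The *inputs* of $j\to i$ are the links $l\to j$ with $l\ne i$. Starting with no labels, in successive rounds we give $j\to i$ the label

- $\alpha$ if all its inputs have label $\eta$ (in particular if it has no input);
- $\beta$ if some input has label $\alpha$;
- $\omega$ if some input has label $\alpha$ or $\beta$;
- $\eta$ if some input has label $\beta$ and all inputs have label $\omega$.

Labels accumulate, and each of $\beta,\eta$ implies $\omega$. By induction on the round, $\alpha$ excludes $\omega$ and $\beta$ excludes $\eta$. On the cavity tree, the limiting probabilities of the four labels therefore satisfy

$$\alpha=g(\eta),\quad \beta=1-g(1-\alpha),\quad \omega=1-g(1-\alpha-\beta),\quad \eta=g(\omega)-g(\omega-\beta). \tag{2}$$

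These are the cumulative equations of [1]. Put $\delta=1-\alpha-\beta-\eta\ge0$.

**Lemma 1.** *If $\delta=0$, the ensemble is core-free, whatever the order of the operations.*

*Proof.* Induction on the operations gives the following fact.

(a) If $\tau$ is unobserved and the link $(\tau,l)$ has been deleted, then all of $B(l)\setminus\{\tau\}$ is observed.

Each occupation of a node $y$ is triggered by an unobserved node $\tau$, which is either $y$ itself or a leaf attached to $y$. By (a), all nodes within distance two of $\tau$ are observed afterwards. We claim that the following also holds at all times.

(b) If $j\to i$ has label $\alpha$ and $j$ is observed, then all of $B(i)$ is observed.

Suppose (b) holds up to the operation that first makes $j$ observed, and let that operation occupy $y\in B(j)$. If $y=i$ or $\tau\in\{i,j\}$, we are done. Otherwise, either $\tau\to j$ is an input of $j\to i$, or $\tau\to y$ is an input of such an input. In both cases this link has label $\omega$, so $\tau$ has a neighbor $l\ne y$ with $l\to\tau$ labeled $\alpha$ or $\beta$. The link $(\tau,l)$ has already been deleted, so $B(l)\setminus\{\tau\}$ is observed. Applying (b) to $l\to\tau$, or to its $\alpha$ input, shows that $\tau$ was already observed. This contradiction proves (b).

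Now consider the final state. By induction on the labeling round, labels on $j\to i$ have these consequences:

- $\alpha$ implies that $B(i)$ is observed;
- $\beta$ implies that $B(j)$ is observed;
- $\omega$ implies that $j$ is observed;
- $\eta$ implies that $B(j)\setminus\{i\}$ is observed.

Only the first needs comment. If $j$ were unobserved, its $\eta$ inputs would have been deleted by operation 2, and operation 0 or 1 would still apply. So $j$ is observed and (b) applies.

A node that remains unobserved thus has no incoming $\alpha$ or $\beta$ link, and its incoming links are not all $\eta$. It therefore has an incoming link with none of these three labels. Using finitely many rounds and local convergence, the limiting fraction of such nodes is at most $c\delta$. ∎

### 2.2 Results on Networks with Nonincreasing $dP(d)$

Put $\alpha^+=1-\omega=g(\eta+\delta)\ge\alpha$. Since $g(\omega-\beta)\le g(1-\alpha-\beta)=\alpha^+$, Eq. (2) gives for every ensemble

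$$\delta=g(1-\alpha)-\alpha-g(\omega)+g(\omega-\beta)\le g(1-\alpha)-g(1-\alpha^+)+\alpha^+-\alpha. \tag{3}$$

Consider the condition

$$P(1)\ge2P(2)\ge3P(3)\ge\cdots. \tag{4}$$

It holds for the pure power laws $P(d)\propto d^{-\lambda}$ ($d\ge1$, $\lambda>2$). It also holds for $P(d)\propto d^{-\lambda}e^{-d/\kappa}$ with $\lambda\ge1$ and any cutoff $\kappa$.

**Theorem 1.** *Every ensemble satisfying (4) is core-free.*

*Proof.* We have $\alpha\ge q_0>0$. The function $1-g(1-y)$ is concave and vanishes at $0$, so $1-g(1-\alpha^+)\le\beta\alpha^+/\alpha$. Hence (3) gives

$$\alpha\delta\le(\alpha^+-\alpha)(\alpha+\beta).$$

By (4), the function $(1-y)g(y)=q_0-\sum_{k\ge1}(q_{k-1}-q_k)y^k$ is strictly decreasing. If $\delta>0$, comparing $y=\eta+\delta$ with $y=\eta$ gives $(\alpha+\beta)\alpha^+<(\alpha+\beta+\delta)\alpha$. This contradicts the previous display. ∎

## 3 Exactness of the Mean Field Theory on Scale-Free Networks

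The model of [1] gives each dominating set $\Gamma$ the weight $z^{|\Gamma|}$, where $z=e^{-x}$ is the activity and $x$ is the re-weighting parameter. Its partition function is

$$Z=\sum_{\Gamma\text{ dominating}}z^{|\Gamma|}. \tag{5}$$

At $x=\infty$ the Gibbs measure is the uniform measure on MDSs.

### 3.1 The Replica-Symmetric Equations

The BP message $q_{j\to i}^{(c_j,c_i)}$ of [1] can be written as

$$q^{(1,0)}:q^{(0,1)}:q^{(0,0)}=p:(1-p):(\xi-p),\qquad 0<p\le\xi\le1.$$

We put $m=(p,\xi)$ and $\pi=p/\xi$. The BP equation expresses the message of a node through those of its children:

$$R=\frac z{\prod_i\xi_i},\qquad u=\prod_i(1-\pi_i),\qquad p=\frac R{1+R},\qquad \xi=1-\frac u{1+R}. \tag{6}$$

On a finite tree this recursion is exact, and $\pi$ at the root is the root's occupation probability.

An *RS solution* is a law of $m$ that is reproduced by (6) when the number of children has law $(q_k)$ and their messages are independent. Define

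$$Z_{\rm node}=z+\prod_{i=1}^d\xi_i-\prod_{i=1}^d(\xi_i-p_i),\qquad Z_{\rm link}=1-(1-p)(1-p')+(\xi-p)(\xi'-p'). \tag{7}$$

With $d$ of law $P$ and independent messages, the RS predictions for $N^{-1}\ln Z$, the occupation fraction and the entropy density are

$$\Phi=\mathbb E\ln Z_{\rm node}-\frac c2\,\mathbb E\ln Z_{\rm link},\qquad w=\mathbb E\frac z{Z_{\rm node}},\qquad s=\Phi+xw. \tag{8}$$

**Theorem 2.** *Suppose that*

$$P(d)\le P(1)/d^2\quad\text{for all }d\ge1. \tag{9}$$

*Then for every real $x$ there is exactly one RS solution, and the following limits hold in probability.*

*(i) $N^{-1}\ln Z\to\Phi(x)$, and the mean occupation fraction tends to $w(x)$.*

*(ii) The MDS size divided by $N$ tends to $\lim_{x\to\infty}w(x)$.*

*(iii) If $W$ has $\mathcal N_0$ minimum dominating sets, then $N^{-1}\ln\mathcal N_0\to\lim_{x\to\infty}s(x)$.*

Condition (9) covers every pure power law of finite mean. The rest of this section proves the theorem.

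### 3.2 Convergence of the Belief-Propagation Iteration

For positive numbers put $\Delta(a,b)=|a-b|/\max(a,b)=1-e^{-|\ln(a/b)|}$. This is a metric. For two messages put

$$X=\Delta\xi,\qquad M=\max(\Delta p,\Delta\xi,\Delta\pi).$$

Thus $M$ is a bounded form of Hilbert's projective metric [12]. Its boundedness makes our estimates uniform in the temperature.

**Lemma 2.** *Change the message of one child by $(X,M)$. Let $R_0,u_0$ be the values of $R,u$ in (6) with this child omitted. Then the message of the parent changes by*

$$X'\le u_0M,\qquad M'\le\frac X{1+R_0}+u_0M. \tag{10}$$

*Proof.* In terms of the child's message $(p,\xi)$, the parent has

$$p'=\frac{R_0}{R_0+\xi},\qquad \pi'=\frac{R_0}{R_0+(1-u_0)\xi+u_0p},\qquad \xi'=1-u_0+u_0\chi,$$

where $\chi=(R_0+p)/(R_0+\xi)\le1$.

The change $\Delta$ of a sum of nonnegative terms is at most the weighted sum of the changes of its terms. The weights are the shares of the terms in the larger of the two sums. In both denominators above, the share of the $\xi$ term is at most $1/(1+R_0)$. The share of $u_0p$ is at most $u_0$ because $p\le\xi$, and the share of $u_0\chi$ in $\xi'$ is at most $u_0$ because $\chi\le1$.

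It remains to show $\Delta\chi\le M$. The three factors by which $1,p,\xi$ change lie in a common interval $[(1-M)t,t]$. The numerator and denominator of $\chi$ change by averages of these factors, so $\Delta\chi\le M$. ∎

We now allow node-dependent activities $z_v$. We call them *admissible* if no leaf has a larger activity than its parent. Prescribe arbitrary messages at depth $h$ of the cavity tree and compute upwards by (6). Let $X_h,M_h$ be the suprema of $X,M$ at the root, over all admissible activities and all pairs of boundary conditions.

**Lemma 3.** *Under (9), $\mathbb EM_h\le0.99^{\,h-3}$.*

*Proof.* A leaf $j$ has $\xi_j=z_j/(1+z_j)$ and $\pi_j=1$. So a node $v$ with $\ell$ leaf children has $R\ge z_v(1+1/z_v)^\ell\ge\ell$, and hence $1-\pi\le1-p\le1/(1+\ell)$. Put $b_v=1/(1+\ell)$ if $v$ is not a leaf, and $b_v=0$ if it is.

For a child $i$ of the root, let $\ell_i$ count the leaves among its siblings, and let $U_i$ be the product of $b_j$ over its siblings. Changing the children one at a time, Lemma 2 gives for $h\ge3$

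$$X_h\le\sum_iU_iM^{(i)}_{h-1},\qquad M_h\le\sum_i\Bigl[\frac{X^{(i)}_{h-1}}{1+\ell_i}+U_iM^{(i)}_{h-1}\Bigr]. \tag{11}$$

Given the number of children, $(\ell_i,U_i)$ is independent of the subtree of $i$. Put $A=\mathbb E\sum_iU_i$ and $C=\mathbb E\sum_i(1+\ell_i)^{-1}$. Then for $h\ge4$,

$$\mathbb EM_h\le A\,\mathbb EM_{h-1}+AC\,\mathbb EM_{h-2}.$$

Since $M_h\le1$, it suffices to prove

$$A(1+C)\le0.98. \tag{12}$$

Write $q=q_0$. The case $q=1$ is trivial, so assume $q<1$. Condition (9) says $q_k\le q/(k+1)$. Let $b$ be the mean of $b_v$, and let $r$ be the probability that a node has children but no leaf child. From the identity

$$\mathbb E\frac1{1+\mathrm{Bin}(k-1,q)}=\frac{1-(1-q)^k}{kq}$$

we get $C=[1-g(1-q)]/q=(1-q-r)/q$. Moreover $A=g'(b)\le q\,\psi(b)$, where

$$\psi(b)=\sum_{k\ge1}\frac{k\,b^{k-1}}{k+1}=\frac1{b(1-b)}+\frac{\ln(1-b)}{b^2}$$

is increasing and convex. Therefore $A(1+C)\le(1-r)\psi(b)$.

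If $q\le2/9$, the same identity gives

$$b\le\sum_{d\ge2}\frac{1-(7/9)^d}{d^2}<0.392,$$

and $\psi(0.4)<0.975$.

If $q>2/9$, then $b\le r+(1-q-r)/2\le0.39+r/2$. Also

$$r\le q\sum_{k\ge1}\frac{(1-q)^k}{k+1}=\frac{q\ln(1/q)}{1-q}-q\le\sqrt q-q\le\frac14.$$

Since $\psi(0.39)<0.96$ and $\psi(0.515)<1.28$, convexity gives

$$(1-r)\psi(b)\le1.28\,(1-r)\bigl(\tfrac34+r\bigr)\le1.28\,\bigl(\tfrac78\bigr)^2=0.98.$$

This proves (12) in both cases. ∎

### 3.3 Occupation Fraction and Free Energy

The sequence $M_h$ is nonincreasing, so it tends to zero almost surely. The messages on the cavity tree therefore have limits $m(z)$, for all $z$ simultaneously, that do not depend on the boundary condition. The law of $m(z)$ is the unique RS solution.

Take a node of $W$ whose ball of radius $h+1$ is a tree, and condition on all occupation states beyond distance $h$. A node at distance $h$ is then either forced to be occupied, with message $(1,1)$, or it has $p=z/(1+z)$ and $\xi\in\{p,1\}$. So the occupation probability of the center is an average of values of $\pi$ under boundary conditions at depth $h$. By Lemmas 2 and 3, the mean spread of these values is at most $2c\cdot0.99^{h-4}$ in the limit $N\to\infty$. Hence the mean occupation fraction $w_N$ tends to $w$.

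Adding a node to a dominating set keeps it dominating, so $1-w_N\le1/(1+z)$. Dominated convergence gives

$$\frac{\ln Z}N=\ln z+\int_z^\infty(1-w_N)\frac{dz'}{z'}\ \longrightarrow\ \ln z+\int_z^\infty(1-w)\frac{dz'}{z'}.$$

We identify this limit with $\Phi$ by the usual stationarity argument [13], taking care because the degree variance may be infinite.

With the children fixed, changing $z$ to $\tilde z$ in (6) changes each of $p,\xi,\pi$ by at most $\Delta(z,\tilde z)$. The distances between $m(z)$ and $m(\tilde z)$ thus obey (11) with an additional term $\Delta(z,\tilde z)$. By (12), the matrix $\left(\begin{smallmatrix}0&A\\C&A\end{smallmatrix}\right)$ of mean coefficients has spectral radius below one. Iterating gives $M\le\Lambda\,\Delta(z,\tilde z)$, where $\Lambda$ depends only on the tree and has finite mean.

Next, $z\le Z_{\rm node}\le z+1$ and $z/(1+z)\le Z_{\rm link}\le1$. The partial derivatives of both with respect to each message are bounded uniformly in $d$. Since $c<\infty$, the function $\Phi$ is locally Lipschitz in $z$ and can be differentiated under the expectation for almost every $z$.

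If $m'$ is obtained from $m_2,\dots,m_d$ by (6), then

$$Z_{\rm node}(m_1,\dots,m_d)=\Bigl(z+\prod_{i\ge2}\xi_i\Bigr)Z_{\rm link}(m_1,m').$$

Because $dP(d)=cQ(d)$, all terms containing derivatives of messages cancel between the two parts of $\Phi$. What remains is $z\,d\Phi/dz=w$. The bounds above also show that $\Phi-\ln z\to0$ as $z\to\infty$. This proves (i).

Let $\gamma$ be the MDS size. For $z\le1$ we have $z^\gamma\le Z\le2^Nz^\gamma$. Hence $\gamma/N$ tends to $w_0=-\lim_{x\to\infty}\Phi/x=\lim_{x\to\infty}w$, which proves (ii).

### 3.4 The Number of Minimum Dominating Sets

Part (iii) requires exchanging the limits $N\to\infty$ and $z\to0$. We do this by pulling the measure towards one particular MDS.

Choose a MDS $\Gamma_0$ that contains no leaf outside the two-node components. This is possible because a leaf can be replaced by its neighbor. For $t\ge1$ define

$$F_N(z,t)=\frac1N\ln\sum_{\Gamma\text{ dominating}}z^{|\Gamma|-\gamma}\,t^{-|\Gamma_0\setminus\Gamma|}.$$

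Then $F_N(0,1)=N^{-1}\ln\mathcal N_0$. The corresponding Gibbs measure has activity $tz$ on $\Gamma_0$ and $z$ elsewhere. These activities are admissible outside the two-node components, which feel no boundary condition.

Let $e_N(z,t)$ be the Gibbs mean of $|\Gamma_0\setminus\Gamma|/N$. For $T>1$,

$$F_N(z,1)=F_N(z,T)+\int_1^Te_N(z,t)\frac{dt}t.$$

Suppose $z\le1/T$. If $\Gamma$ is obtained from $\Gamma_0$ by adding $i$ nodes and removing $j$, then $i\ge j$, so its weight is $z^{i-j}T^{-j}\le T^{-(i+j)/2}$. Consequently

$$0\le F_N(0,T)\le F_N(z,T)\le\ln(1+T^{-1/2}).$$

As in Sec. 3.3, each occupation probability is approximated by its value on the depth-$h$ ball with boundary messages $(1,1)$. The mean error is $O(0.99^h)$, uniformly in $z$, $t$ and $\Gamma_0$. For fixed $t$, the approximating value is a bounded rational function of $z$, so it converges as $z\to0$. Each ball can meet $\Gamma_0$ in only finitely many ways. Therefore, for every $t$,

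$$\lim_{z\to0}\limsup_{N\to\infty}\mathbb E\,|e_N(z,t)-e_N(0,t)|=0.$$

Integrating over $t$ and then letting $T\to\infty$, we obtain

$$\lim_{z\to0}\limsup_{N\to\infty}\mathbb E\,|F_N(z,1)-F_N(0,1)|=0.$$

By (i) and (ii), $F_N(z,1)$ tends to $G(x)=\Phi(x)+w_0x$. This function is convex, nonincreasing and nonnegative. So it has a limit $G(\infty)$, and $xG'(x)\to0$. It follows that $N^{-1}\ln\mathcal N_0\to G(\infty)$, and that $s=G-xG'$ has the same limit. This completes the proof of Theorem 2. ∎

## 4 The Vertex Cover Model

Dominating sets and vertex covers are the two extreme members of the lattice glass family described in [1]. In a vertex cover, all neighbors of an empty node must be occupied. The empty nodes then form a hard-core gas of fugacity $f=1/z$. On a tree, the probability $\nu$ that the root is empty obeys

$$\nu=\frac{f\prod_i(1-\nu_i)}{1+f\prod_i(1-\nu_i)}. \tag{13}$$

We say that *uniqueness* holds if, almost surely, the dependence of $\nu$ on the boundary condition at depth $h$ of the cavity tree vanishes as $h\to\infty$. As in Sec. 3.3, this implies that there is one RS solution and that it gives the correct occupation probabilities.

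**Theorem 3.** *Under (4), uniqueness holds for every $f>0$. If instead $P(d)\propto d^{-\lambda}e^{-d/\kappa}$ with $\lambda<1$, then for every $f>0$ uniqueness fails once $\kappa$ is large enough.*

*Proof.* Put $H=-\ln(1-\nu)$. Then (13) reads $H=\varphi(\sum_iH_i)$, where $\varphi(S)=\ln(1+fe^{-S})$ is decreasing. Let $H^+$ and $H^-$ be the limits, as $h\to\infty$, of the largest and smallest values of $H$ over all boundary conditions. They satisfy $H^\pm=\varphi(\sum_iH_i^\mp)$.

For $0\le y<\varphi(0)$ put $F^\pm(y)=\mathbb P(H^\pm>y)\ge q_0$. As in Krasnosel'skii's treatment of concave operators [14], consider

$$t=\inf_yF^-(y)/F^+(y)\in[q_0,1].$$

Suppose $t<1$. Then $H^-$ stochastically dominates a variable that equals $H^+$ with probability $t$ and $0$ otherwise. Let $G_j$ be the probability that a sum of $j$ independent copies of $H^+$ is below $\varphi^{-1}(y)$. Then $G_0=1$, $F^-(y)=\sum_jq_jG_j$, and

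$$tF^+(y)\le\sum_jG_j\sum_{k\ge j}q_k\binom kjt^{j+1}(1-t)^{k-j}.$$

The weights multiplying $q_k$ in the inner sum add up to one. By (4), the inner sum is therefore at most $q_j$. For $j=0$ it equals $q_0-\epsilon$ with $\epsilon>0$, because $q_k\to0$. Thus $F^-\ge tF^++\epsilon\ge(t+\epsilon)F^+$ for all $y$, contradicting the definition of $t$. Hence $t=1$, and $H^-=H^+$ almost surely.

Now let $\lambda<1$ and put $a=f/(2+2f)$. As $\kappa\to\infty$ we have $g(1-a)=O(\kappa^{\lambda-2})$ and $g'(1)=O(\kappa)$. Let $\rho_h$ be the mean of $\nu$ when all nodes at depth $h$ are empty, so that $\rho_0=1$. By (13),

$$2a\,g(1-\rho_h)\le\rho_{h+1}\le f\,g(1-\rho_h).$$

If $\rho_h\ge a$, then for large $\kappa$ we get $\rho_{h+1}=O(\kappa^{\lambda-2})<a/2$ and $\rho_{h+2}\ge2a\,[1-O(\kappa^{\lambda-1})]\ge a$. So $\rho_h$ does not converge. ∎

## 5 Failure of the Mean Field Theory without a Core

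We return to dominating sets and show that Theorem 2 is not a consequence of the absence of a core.

**Theorem 4.** *There are a degree distribution supported on four values and constants $x_0,\varepsilon>0$ with the following properties. Consider uniformly random simple networks with these degrees, and call the nodes of largest degree hubs.*

*(i) The ensemble is core-free.*

*(ii) For every $x\in[x_0,\infty]$, the expected fraction of hubs that are empty is at most $5\varepsilon$ in the limit $N\to\infty$.*

*(iii) For every $x\in[x_0,\infty)$, every RS solution predicts that this fraction exceeds $6\varepsilon$.*

The idea is to hide a hard-core gas of large fugacity among the ties between different MDSs.

### 5.1 The Network Ensemble

There are four kinds of nodes: *leaves* of degree $1$, *clauses* of degree $k$, *fillers* of degree $n$, and *hubs* of degree $n^2$. Fillers and hubs are called *large*. We set

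$$Q(1)=n^{-5/2},\quad Q(k)=Jn^{-2},\quad Q(n)=\sigma,\quad Q(n^2)=1-\sigma-Q(1)-Q(k), \tag{14}$$

and $P(d)\propto Q(d)/d$.

We first choose a large number $D$, then an integer $k\ge\exp(D^2+2D)$, and then a large number $a\ge4D$. The sizes of $D$ and $a$ are fixed in Sec. 5.4. We define $\sigma$, $J$, $\theta$ and $\varepsilon$ by

$$\frac{(k-1)(1-\sigma)}\sigma=\frac{De^a}{a^2},\qquad J=a\sigma^{1-k},\qquad \theta=ae^{-a},\qquad \varepsilon=\frac{\theta\ln D}{2D}.$$

Finally $n$ is taken large and $z$ small. Below, $o(1)$ refers to letting $N\to\infty$ first, and then $n\to\infty$ and $z\to0$ with no relation between $n$ and $z$.

In this limit all neighbors of a clause are large. The numbers of clauses at a given hub that have $j$ other hub neighbors become independent Poisson variables, with means

$$J_j=J\binom{k-1}j\sigma^{k-1-j}(1-\sigma)^j\le\frac a{j!}\Bigl(\frac{De^a}{a^2}\Bigr)^j,\qquad J_0=a,\qquad J_1=\frac D\theta. \tag{15}$$

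A *unit clause* has one hub neighbor and $k-1$ filler neighbors. A *pair clause* has two hub neighbors and $k-2$ filler neighbors. A fraction $\theta+o(1)$ of the hubs have exactly one unit clause.

The leaves are needed only for the following consequence of (14):

$$\text{a node of the cavity tree has a leaf child with probability at least }\mathrm{const}\cdot n^{-1/2}. \tag{16}$$

### 5.2 Absence of a Core

By (16), $\beta\ge\mathrm{const}\cdot n^{-1/2}$. Hence $g(1-\beta)=O(n^{-2})$, and so $\alpha^+=O(n^{-2})$. Equation (2) then gives in turn

$$\eta\ge\sigma-o(1),\qquad n^2\alpha\ge J\eta^{k-1}\ge a-o(1),\qquad 1-\beta\le y_*+o(1),$$

where $y_*=\sigma+(1-\sigma)e^{-a}<1$. It follows that

$$g'(1-\alpha)\le n^2\bigl[(1-\sigma)e^{-a}+o(1)\bigr],\qquad g'(1-\beta)\le n^{-2}\bigl[J(k-1)y_*^{k-2}+o(1)\bigr].$$

Since $g$ is convex, $\alpha^+-\alpha\le g'(1-\beta)\,\delta$, and (3) gives

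$$\delta\le\bigl[g'(1-\alpha)+1\bigr]\,g'(1-\beta)\,\delta.$$

By (15), the coefficient of $\delta$ is at most

$$\sum_jjJ_je^{-ja}+o(1)\le\frac Da\,e^{D/a^2}+o(1)<1.$$

So $\delta=0$ for all large $n$, and Lemma 1 proves (i).

### 5.3 The True Fraction of Empty Hubs

Call a clause *unserved* if none of its hub neighbors is occupied. We first show that a random hub $v$ is adjacent to two unserved clauses with probability $o(1)$.

If a non-leaf node with a leaf neighbor is empty, then that leaf is occupied. Exchanging their states gives a dominating set of the same size. So such a node is occupied with probability at least $1/2$, conditionally on the states of all other non-leaf nodes.

By (16), a large node therefore has fewer than three occupied neighbors with probability at most $e^{-\mathrm{const}\sqrt n}$. There are $O(n^6)$ nodes within distance three of $v$. Thus, with probability $1-o(1)$:

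- this neighborhood of $v$ is a tree, and all its large nodes have at least three occupied neighbors;
- the clauses at $v$ have only large neighbors;
- the fillers adjacent to these clauses have no other leaf or clause neighbor.

Suppose that, in addition, two clauses at $v$ are unserved. Then $v$ is empty, and each of the two clauses is dominated by itself or by a filler. Vacate one such node for each clause, and occupy $v$. The result is still dominating, and its weight is larger by the factor $1/z$.

For a given pair of vacated nodes this map is injective, and the mean number of possible pairs is at most $(Jk)^2$. The probability in question is therefore at most $(Jk)^2z+o(1)=o(1)$. At $z=0$ the exchange is impossible, so the bound holds there too.

Let $I$ be the set of empty hubs that have a unit clause but do not have two unserved clauses. A unit clause of an empty hub is unserved. Hence $I$ lies in the set $V_1$ of hubs with exactly one unit clause, and no pair clause joins two members of $I$. If there are $N_h$ hubs, the expected number of empty ones is at most $\mathbb E|I|+(e^{-a}+o(1))N_h$.

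We bound $|I|$ by the classical first moment argument for independent sets (see [15]). The degrees are bounded, so the configuration model is simple with probability bounded away from zero, and we may work in that model.

Reveal the degree of the node attached to each half-link of each clause, and reveal the hub ends of all unit clauses. This determines $V_1$. With high probability $|V_1|=(\theta+o(1))N_h$ and there are $(J_1/2+o(1))N_h$ pair clauses. The hub ends of the pair clauses are a uniform sample, without replacement, of the remaining hub half-links.

Fix a subset of $V_1$ of relative size $\rho=2\ln D/D$. Clauses use only a fraction $O(n^{-2})$ of the hub half-links. So each pair clause, given the previous ones, has both ends in this subset with probability at least $(1-o(1))(\rho\theta)^2$. The expected number of such subsets that contain no pair clause is at most

$$\exp\Bigl\{\rho|V_1|\Bigl[\ln\frac e\rho-(1-o(1))\frac{D\rho}2\Bigr]\Bigr\}.$$

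The bracket equals $1-\ln(2\ln D)+o(1)<0$. So $|I|\le\rho|V_1|$ with high probability. The expected fraction of empty hubs is thus at most

$$\theta\Bigl(\frac{2\ln D}D+\frac1a\Bigr)+o(1)\le5\varepsilon,$$

which proves (ii).

### 5.4 The Replica-Symmetric Prediction

Let $\mathcal T$ be the map on laws on $[0,1]$ defined by (13), with a Poisson($D$) number of independent inputs and fugacity $f=k$. Such equations can have many solutions [3], so we need a bound that holds for all of them.

**Lemma 4.** *If $D$ is large enough and $L=\ln k\ge D^2+2D$, every fixed point of $\mathcal T$ has mean $\rho>3\ln D/D$.*

*Proof.* Suppose $\rho\le3\ln D/D$. In the notation of Sec. 4, put $S=\sum_iH_i$, $H=\varphi(S)$ and $\nu(S)=1/(1+e^{S-L})$. Let $H'$ be an independent copy of $H$. Since the number of terms in $S$ is Poisson,

$$\mathbb E[S\nu(S)]=D\,\mathbb E[H'\nu(S+H')]=\frac D2\,\mathbb E\,\frac{H'(e^H-1)+H(e^{H'}-1)}{e^H+e^{H'}-1}.$$

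With $y=\min(H,H')$, the last fraction is at least $y(1-e^{-y})\ge y-1$. On the other hand, $S\nu(S)\le L\nu(S)+1$. So the function $F(y)=D\,\mathbb P(H/L>y)$ satisfies

$$\int_0^\infty F^2\,dy=\frac{D^2}L\,\mathbb E\min(H,H')\le2D\rho+\frac{D^2+2D}L\le K:=6\ln D+1.$$

Put $\Sigma=S/L$. By the Cauchy–Schwarz inequality,

$$\Psi(t):=-\ln\mathbb Ee^{-t\Sigma}=t\int_0^\infty e^{-ty}F(y)\,dy\le\sqrt{Kt/2}.$$

Tilt the law of $\Sigma$ by $e^{-t\Sigma}$. The tilted mean is $\Psi'(t)$, which decreases to zero. The tilted variance is $-\Psi''(t)\le\Psi(t)/t^2$, because $y^2e^{-y}\le1-e^{-y}$.

Let $t$ be the least number with $t\ge K/32$ and $\Psi'(t)\le31/32$. The tilted variance is then $O(1/K)$. For large $D$, the event $|\Sigma-\Psi'(t)|\le1/32$ therefore has tilted probability at least $1/2$, and it implies $\Sigma\le1$. We now undo the tilt.

If $t=K/32$, we get $\mathbb P(\Sigma\le1)\ge\frac12e^{-\Psi(t)}\ge\frac12e^{-K/8}$. Otherwise $\Psi'(t)=31/32$, and

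$$\mathbb P(\Sigma\le1)\ge\tfrac12\exp\Bigl(\tfrac{15}{16}t-\sqrt{Kt/2}\Bigr)\ge\tfrac12e^{-2K/15}.$$

Since $\nu\ge1/2$ when $\Sigma\le1$, in both cases $\rho\ge\frac14e^{-2/15}D^{-4/5}$. For large $D$ this contradicts the assumption. ∎

Fix such a $D$. The map $\mathcal T$ is weakly continuous on the compact space of laws on $[0,1]$. We can therefore fix $a$ so large that

$$\|\mu-\mathcal T\mu\|_{\rm TV}\le5D^2/a\quad\text{implies that }\mu\text{ has mean above }3\ln D/D. \tag{17}$$

Take any sequence of RS solutions of (6) for the ensemble (14), with $n\to\infty$ and $z\to0$. Realize each as a stationary system of messages on the cavity tree, and write $\nu=1-\pi$. The following estimates hold in probability.

*Large nodes.* A node with a leaf child has $\pi\ge1/2$. By (16), a large node therefore has $\mathbb Eu\le e^{-\mathrm{const}\sqrt n}$. Since $1-\xi\le u$, the product of $\xi$ over all large children of a node is $1-o(1)$.

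*Fillers.* All children of a filler are large with probability $1-o(1)$. So it has $R=z(1+o(1))$ and $\pi=R/(R+1-u)=z(1+o(1))$.

*Clauses.* A clause has $R=z(1+o(1))$ and $\xi=(R+1-u)/(R+1)$. If all its children are fillers, then $\xi=kz(1+o(1))$. Otherwise $\xi=1-\prod\nu_i+o(1)$, with the product taken over its hub children.

*Hubs.* A hub has no leaf child with probability $1-o(1)$. So it has $R=z(1+o(1))/\prod\xi_i$, with the product taken over its clause children. If it has at least two unit clauses, then $R\to\infty$ and $\nu\to0$. If it has exactly one, the factors $z$ cancel and

$$\nu=\frac{kY}{1+kY}+o(1),$$

where $Y$ is the product of $\xi$ over its other clauses.

Pass to a subsequence along which the laws of $\nu$ for hubs with no unit clause and with one unit clause both converge. Call the second limit $\mu$.

A clause contributes the factor $1$ to the limit of $Y$ if one of its hub children has at least two unit clauses. The pair clauses whose hub child has exactly one unit clause are Poisson in number, with mean $J_1\theta=D$. They contribute independent factors $1-\nu_i$, with $\nu_i$ of law $\mu$. By (15), the mean number of all remaining clauses in $Y$ is at most

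$$J_1e^{-a}+\sum_{j\ge2}J_j\bigl[(1+a)e^{-a}\bigr]^j\le\frac Da+a\sum_{j\ge2}\frac{(2D/a)^j}{j!}\le\frac{5D^2}a.$$

Hence (17) applies to $\mu$.

The RS probability that a hub is empty is computed from $n^2$ inputs instead of $n^2-1$. The extra input is large with probability $1-o(1)$, so it changes $\nu$ by $o(1)$. Along the subsequence, the predicted fraction of empty hubs therefore has a limit greater than $3\theta\ln D/D=6\varepsilon$.

The sequence was arbitrary, so (iii) holds for all sufficiently large $n$ and $x$. Fixing one large $n$ completes the proof of Theorem 4. ∎

## 6 Discussions

We have shown that the absence of a core and the validity of the RS theory are different properties. Pure scale-free networks have both. Their free energy at every temperature and the growth rate of their number of MDSs are given by (8), even when the degree variance is infinite.

The ensemble of Sec. 5 has only the first property. GLR finds a dominating set within $o(N)$ of the minimum, yet no RS solution describes a typical low-temperature dominating set. Nor does any mixture of RS solutions, since all of them err in the same direction. The failure comes from ties that GLR resolves in a fixed way. GLR serves a unit clause by its hub, whereas the Gibbs measure also counts the $k$ other ways of serving it, and these choices interact through the pair clauses.

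Several issues remain open. We proved the dominating set result under (9), and we do not know whether condition (4) is enough, as it is for vertex covers. The degrees in Theorem 4 are extremely large, and an example small enough to simulate would be useful. We expect the low-temperature phase of that ensemble to be a spin glass like that of the hard-core gas, but we have proved only that the RS theory fails there, and we have not computed its free energy.
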